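\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\calL}{\mathcal{L}}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{defin}[prop]{Definition}
\newtheorem{corol}[prop]{Corollary}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{hypo}{Assumption}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{\textbf{Sparse Profit Decomposition of Quadratically Regularized Pricing Problems and Application to Mixed Logit Pricing}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
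We study the pricing of $W$ multi-attribute contracts offered to $S$ customer segments whose choices are quadratically regularized. Jacquet, van Ackooij, Alasseur and Gaubert proved that the profit is concave on each cell of a polyhedral complex. This reduces the problem to a family of concave programs, which is exponentially large in $W$ even for one segment. We prove a sparse version of their decomposition. If the price constraints couple the contracts through $k$ variables, a cell that is optimal up to $\varepsilon$ times the scale of the margins can be found in time $(2^SW/\varepsilon)^{O(S+k)}L^{O(1)}$, where $L$ is the input length. The number of attributes, the price range and the rationality parameter enter only through $L$. For fixed $S$ and $k$, this is a fully polynomial approximation scheme, and in the classical unit-demand setting its error is relative. We also prove lower bounds. For uncoupled contracts, exact optimization is polynomial for one segment and NP-hard for two. Under the Exponential Time Hypothesis, the exponent of the running time must grow linearly in both $S$ and $k$. Finally, the method gives a fully polynomial approximation scheme for mixed logit pricing with a fixed number of segments, without the assumption of segment-independent price sensitivities made by earlier schemes.
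\end{abstract}

\textbf{Keywords:} Pricing, Bilevel problem, Polyhedral complex, Helly's theorem, Approximation scheme, Logit.

\section{Introduction}

\subsection{Context}
In the \emph{unit-demand envy-free} pricing problem, a company posts prices, and each segment of customers then buys an offer of maximal utility or leaves. This bilevel problem is APX-hard \citep{Guruswami}. Its solutions are also fragile, since they exploit ties between offers. One therefore often smooths the lower level. An entropic penalty gives the mixed logit model. A quadratic penalty gives the model of \citet{Jacquet}, who use it to design menus of electricity contracts.

The main theorem on the quadratic model is a \emph{profit decomposition}: the price domain carries a polyhedral complex, and the profit is a concave quadratic function on each cell. The optimum is thus obtained by solving one concave program per cell. However, a single segment facing $W$ contracts can already generate $2^{W+1}-1$ cells. \citet{Jacquet} explore the complex by mixed-integer programming and by a pivoting heuristic. They also prove APX-hardness when the number of segments is unbounded. \citet{Mehamdi} carry the regularization over to time-of-use tariffs, for which they give a mixed-integer formulation and a gradient method with critical accumulation points. We know of no previous polynomial-time guarantee of near-optimality for the quadratic model with many contracts, even with two segments.

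More is known for the logit model. \citet{vdGdB} compute $(1-\varepsilon)$-optimal prices in time polynomial in the number of products and exponential in the number of segments. \citet{PhamMai} allow price bounds and linear constraints with nonnegative coefficients. In both works, each product has a single price, and all segments are equally sensitive to it. Pham and Mai note that segment-dependent sensitivities are beyond current approximation techniques. Without this assumption, \citet{Zhu} give exact mixed-integer methods on finite price grids, and show NP-hardness for two segments and two price levels. The assumption fails for electricity contracts, where the bill depends on the consumption of the segment.

\subsection{Contribution}
Our main contribution is a \emph{sparse profit decomposition} (Theorem~\ref{th:sparse}). The list of all cells is replaced by a list of \emph{candidates}, for each of which the problem splits by contract. Let $k$ be the number of variables through which the price constraints couple the contracts, so that $k=0$ when each contract has its own polytope of prices. We find an $\varepsilon$-optimal cell in time
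\[
(2^SW/\varepsilon)^{O(S+k)}\,L^{O(1)}
\]
(Theorem~\ref{th:main}). The theorem covers every instance of the model of \citet{Jacquet}, and the bound is polynomial whenever $S+k$ is fixed. Consumptions and costs may depend on the segment, margins may be negative, and the number of attributes is arbitrary. The error is measured against the largest margins. It becomes a relative error in the classical unit-demand setting (Corollary~\ref{cor:relative}).

Next, we show that the main features of this bound are necessary (Theorem~\ref{th:lower}). For $k=0$, one segment requires only $W+1$ concave programs, whereas the exact problem with two segments is NP-hard. Under the Exponential Time Hypothesis (ETH), the exponent of the input length must be linear in $S$ and in $k$, and the exponent of $1/\varepsilon$ must be linear in $S$.

Finally, we apply the method to the logit model with nonnegative margins. For fixed $S+k$, we obtain a fully polynomial scheme with relative error, for arbitrary sensitivities and any number of attributes (Theorem~\ref{th:logit}).

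Several ingredients come from earlier work. We eliminate the bilinear terms by the identity behind the complementarity formulation of \citet{Jacquet}. The idea of conditioning on one number per segment appears in \citet{vdGdB}. Dynamic programming over rounded sums is standard in assortment optimization, see \citet{Desir}. Lemma~\ref{lem:helly} is the usual link between Helly's theorem and generalized linear programming, see \citet{Amenta}. The use of a strongly concave perturbation to stabilize a primal solution is also classical, see e.g.\ \citet{Nesterov}. What is new is the way in which the conditioning variables are found. A grid on them would have a size growing with the rationality parameter and the price range, hence exponential in $L$. We show instead that they can be recovered from at most $S+k$ contracts, given one active set and one rounded Lagrangian value for each of these contracts.

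Section~\ref{sec:prelim} recalls the model and the known decomposition. Section~\ref{sec:sparse} establishes the sparse decomposition, and Section~\ref{sec:search} derives the algorithm and states its limits. Section~\ref{sec:logit} treats the logit model. The lower bounds are proved in Appendix~\ref{app:complexity}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $[W]=\{1,\dots,W\}$, $[W]_0=\{0,\dots,W\}$ and $t_+=\max(t,0)$. The norm $\|\cdot\|$ is Euclidean. All data are rational, and $L$ is the binary encoding length of the instance. The accuracy is $\varepsilon\in(0,1]$, and we may suppose that $1/\varepsilon$ is an integer. A concave quadratic function can be maximized exactly over a polytope in polynomial time \citep{KTK}.

\subsection{Quadratic model}
Contract $w\in[W]$ has a price vector $x_w\in\bbR^H$. Segment $s\in[S]$ has a weight $\rho_s>0$ and, for each contract, a consumption $E_{sw}\in\bbR^H_{\geq0}$, a reservation bill $R_{sw}$ and a cost $C_{sw}$. The \emph{disutility} and the \emph{margin} are
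\[
V_{sw}(x):=\langle E_{sw},x_w\rangle-R_{sw},\qquad m_{sw}(x):=\langle E_{sw},x_w\rangle-C_{sw}=V_{sw}(x)+a_{sw},
\]
where $a_{sw}:=R_{sw}-C_{sw}$. They depend only on $x_w$. The index $w=0$ is the no-purchase option. It has no price variable, and $V_{s0}=m_{s0}=a_{s0}=0$.

\begin{hypo}\label{hyp:X}
The set of admissible prices is non-empty and is given as
\[
X=\{x\in\bbR^{W\times H}\mid \exists z\in\bbR^k,\ (x_w,z)\in X_w\ \text{for all }w\in[W]\},
\]
where each $X_w\subset\bbR^{H+k}$ is a polytope described by linear inequalities.
\end{hypo}

\begin{remark}
Every polytope has such a description, with $z$ a copy of $x$. Bounds and constraints internal to each contract give $k=0$. A subscription fee shared by all contracts gives $k=1$. Constraints that compare every contract with one reference contract give $k=H$.
\end{remark}

Let $\beta>0$ be the rationality parameter, and set $\gamma:=2/\beta$. Segment $s$ chooses the probability vector $(y_{sw})_{w\in[W]_0}$ that minimizes $\sum_w (V_{sw}(x)y_{sw}+\beta^{-1}y_{sw}^2)$. By the KKT conditions, its response is
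\begin{equation}\label{eq:response}
y_{sw}(x)=\gamma^{-1}\big(\mu_s(x)-V_{sw}(x)\big)_+,
\end{equation}
where the \emph{threshold} $\mu_s(x)$ is the unique number for which these shares sum to one. Since $y_{s0}(x)\leq1$, we have $\mu_s(x)\leq\gamma$. The company solves
\[
v:=\max_{x\in X}\pi(x),\qquad \pi(x):=\sum_{s\in[S]}\rho_s\sum_{w\in[W]}m_{sw}(x)\,y_{sw}(x).
\]

\subsection{Price complex}
A \emph{pattern} is a matrix $A\in\{0,1\}^{S\times(W+1)}$. The pattern of $x$ is the indicator of the positive entries of $y(x)$. Let $\overline X(A;\beta)$ be the closure of the set of prices in $X$ with pattern $A$.

\begin{theorem}[Profit decomposition, \citealp{Jacquet}]\label{th:old}
The non-empty sets $\overline X(A;\beta)$ and their intersections form a polyhedral complex covering $X$. Each $\overline X(A;\beta)$ is cut out of $X$ by $S(W+1)$ explicit inequalities, and $\pi$ is an explicit concave quadratic function on it. Hence
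\[
v=\max_A\varphi(A;\beta),\qquad \varphi(A;\beta):=\max_{x\in\overline X(A;\beta)}\pi(x).
\]
\end{theorem}

Any probability vector $y_s$ is the response to $V_{sw}=\gamma(y_{s0}-y_{sw})$. So for $S=1$, nonzero consumptions and a large enough box $X$, all $2^{W+1}-1$ nonzero patterns occur.

\section{Sparse Profit Decomposition}\label{sec:sparse}

\subsection{Separation of the contracts}
A contract with $V_{sw}(x)>\gamma$ is never bought by segment $s$. This gives the natural scale for the profit.

\begin{defin}
Let $M_s$ be the maximum of $|m_{sw}(x)|$ over all $w\in[W]_0$ and $x\in X$ with $V_{sw}(x)\leq\gamma$. The \emph{margin scale} is $M:=\sum_s\rho_sM_s$.
\end{defin}

These numbers are computed by linear programming, and $|\pi|\leq M$ on $X$. The case $M=0$ is trivial. \emph{Throughout this section, we rescale the weights so that $M=1$.}

\begin{lemma}[Range of the thresholds]\label{lem:range}
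Each of the functions $\min(V_{sw},\gamma)$ and $\mu_s$ varies by at most $2M_s$ on $X$.
\end{lemma}
\begin{proof}
The set $V_{sw}(X)$ is an interval. Its part below $\gamma$ is empty or has length at most $2M_s$, because $m_{sw}=V_{sw}+a_{sw}$. This proves the claim for $\tilde V_{sw}:=\min(V_{sw},\gamma)$. As $\mu_s\leq\gamma$, we may replace $V$ by $\tilde V$ in \eqref{eq:response}. For $x,x'\in X$, it follows that
\[
\sum_w\big(\mu_s(x)+2M_s-\tilde V_{sw}(x')\big)_+\geq\sum_w\big(\mu_s(x)-\tilde V_{sw}(x)\big)_+=\gamma=\sum_w\big(\mu_s(x')-\tilde V_{sw}(x')\big)_+ .
\]
The map $\mu\mapsto\sum_w(\mu-\tilde V_{sw}(x'))_+$ is strictly increasing where it is positive. Hence $\mu_s(x')\leq\mu_s(x)+2M_s$.
\end{proof}

By linear programming, fix a point $x^0\in X$ and a box $Z\subset\bbR^k$ containing the projections of all $X_w$. Set
\[
\mu^0:=\mu(x^0),\qquad I:=\prod_{s\in[S]}\big[\mu^0_s-2M_s,\ \min(\gamma,\mu^0_s+2M_s)\big].
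\]
By Lemma~\ref{lem:range}, $\mu(x)\in I$ for all $x\in X$. We now treat $u=(\mu,z)\in\bbR^{S+k}$ as a free variable, and no longer require the shares to sum to one.

\begin{defin}
\begin{enumerate}
\item For $w\in[W]_0$ and $B\subseteq[S]$, the \emph{local polytope} $K_{w,B}$ consists of the triples $(u,x_w,y_w)$ with $u=(\mu,z)\in I\times Z$, $(x_w,z)\in X_w$, $y_w=(y_{sw})_s\in[0,1]^S$ and
\[
\gamma y_{sw}=\mu_s-V_{sw}(x_w)\quad(s\in B),\qquad\quad y_{sw}=0,\ \ \mu_s\leq V_{sw}(x_w)\quad(s\notin B).
\]
For $w=0$, the variable $x_w$ and the constraint $(x_w,z)\in X_w$ are omitted.
\item For a pattern $A$, put $B_w:=\{s\mid A_{sw}=1\}$. Let $K(A)$ be the polytope of all $c=(u,x,y)$ such that $(u,x_w,y_w)\in K_{w,B_w}$ for every $w\in[W]_0$.
\item A \emph{configuration} is a point $c$ of some $K(A)$. Its \emph{excess} $e(c)\in\bbR^S$ is given by $e_s(c):=\sum_{w\in[W]_0}y_{sw}-1$.
\end{enumerate}
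\end{defin}

In every configuration, $x\in X$ and $\gamma y_{sw}=(\mu_s-V_{sw}(x))_+$. We define the concave functions
\[
f_w(y_w):=\sum_{s}\rho_s\big[(a_{sw}+\mu_s^0)y_{sw}-\gamma y_{sw}^2\big],\qquad F(c):=\langle\rho,\mu-\mu^0\rangle+\sum_{w\in[W]_0}f_w(y_w).
\]

\begin{prop}[Exact penalization]\label{prop:penalty}
Every configuration $c=(u,x,y)$ satisfies $|f_w(y_w)|\leq3$ for all $w$, and
\begin{equation}\label{eq:penalty}
|\pi(x)-F(c)|\leq3\|e(c)\|_1 .
\end{equation}
Every $x\in X$ with pattern $A$ extends to a configuration in $K(A)$ with $y=y(x)$ and zero excess. In particular, $v$ is the maximum of $F(c)-3\|e(c)\|_1$ over all configurations.
\end{prop}
\begin{proof}
If $y_{sw}>0$, then $a_{sw}-\gamma y_{sw}=m_{sw}(x)-\mu_s$. Moreover $V_{sw}(x)<\mu_s\leq\gamma$, so $|m_{sw}(x)|\leq M_s$. Therefore
\[
f_w(y_w)=\sum_s\rho_s\big(m_{sw}(x)-\mu_s+\mu_s^0\big)y_{sw},
\]
which has absolute value at most $3\sum_s\rho_sM_s=3$. Summing over $w$ gives
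\begin{equation}\label{eq:F}
F(c)=\sum_s\rho_s\Big[\sum_wm_{sw}(x)y_{sw}-(\mu_s-\mu_s^0)\,e_s(c)\Big].
\end{equation}
For a fixed $s$, all nonzero differences $y_{sw}-y_{sw}(x)$ have the sign of $\mu_s-\mu_s(x)$. Their absolute values thus sum to $|e_s(c)|$. A difference can be nonzero only if $V_{sw}(x)<\gamma$, and then $|m_{sw}(x)|\leq M_s$. Hence \eqref{eq:F} differs from $\pi(x)$ by at most $3\sum_s\rho_sM_s|e_s(c)|$, which proves \eqref{eq:penalty}. For the extension, take $\mu=\mu(x)$, $y=y(x)$ and a vector $z$ given by Assumption~\ref{hyp:X}.
\end{proof}

The contracts now interact only through $u$ and through the $S$ sums that define the excess. It remains to find a good $u$ without a grid.

\subsection{Candidates}
Set
\begin{equation}\label{eq:param}
n:=S(W+1),\qquad \eta:=\frac{\varepsilon}{2S},\qquad N:=\frac{3456\,Sn^2}{\varepsilon^3},\qquad\delta:=\frac1N .
\end{equation}
These values satisfy $3n\delta\leq\varepsilon/8$ and $6n\sqrt{3\delta/\eta}=\varepsilon/4$. For a multiplier $\nu\in[-3,3]^S$, the \emph{local Lagrangian} of contract $w$ is
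\[
\ell_w(y_w;\nu):=f_w(y_w)-\eta\|y_w\|^2+\langle\nu,y_w\rangle .
\]
The term in $\eta$ provides a curvature that does not vanish as $\beta\to\infty$.

To keep all computations rational, we use a piecewise linear version of $\ell_w$. Let $J_{sw}$ be the interval of points of $[0,1]$ within distance $4M_s/\gamma$ of $y_{sw}(x^0)$. Let $P_{sw}$ consist of $N+1$ equally spaced points of $J_{sw}$, endpoints included. We define $\tilde\ell_w$ by replacing each $y_{sw}^2$ in $\ell_w$ by
\[
\max_{p\in P_{sw}}(2py_{sw}-p^2)=y_{sw}^2-\operatorname{dist}(y_{sw},P_{sw})^2 .
\]
The function $\tilde\ell_w(\cdot\,;\nu)$ is concave, separable and piecewise linear.

\begin{lemma}\label{lem:PL}
For every configuration, every $w\in[W]_0$ and every $\nu\in[-3,3]^S$,
\[
0\leq\tilde\ell_w(y_w;\nu)-\ell_w(y_w;\nu)\leq\delta\qquad\text{and}\qquad|\tilde\ell_w(y_w;\nu)|\leq7S .
\]
\end{lemma}
\begin{proof}
We have $\gamma y_{sw}=(\mu_s-\min(V_{sw}(x),\gamma))_+$ and $|\mu_s-\mu_s^0|\leq2M_s$. Lemma~\ref{lem:range} then gives $y_{sw}\in J_{sw}$. The length of this interval satisfies $|J_{sw}|\leq\min(1,8M_s/\gamma)$, so $\gamma|J_{sw}|^2\leq8M_s$. Thus
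\[
0\leq\tilde\ell_w-\ell_w\leq\sum_s(\rho_s\gamma+\eta)\frac{|J_{sw}|^2\delta^2}{4}\leq\Big(8+\frac12\Big)\frac{\delta^2}{4}\leq\delta .
\]
By Proposition~\ref{prop:penalty}, $|\tilde\ell_w|\leq3+\frac12+3S+\delta\leq7S$.
\end{proof}

\begin{lemma}\label{lem:helly}
Let $h$ be a linear form on $\bbR^d$, $d\geq1$, and order the points $u\in\bbR^d$ lexicographically by $(h(u),u_1,\dots,u_d)$. Suppose that finitely many polytopes have a non-empty intersection, with greatest point $\hat u$. Then $\hat u$ is the greatest point of the intersection of at most $d$ of them.
\end{lemma}
\begin{proof}
The set of points strictly greater than $\hat u$ is convex, non-empty, and disjoint from the intersection. Add it to the family. By Helly's theorem, at most $d+1$ members already have an empty intersection. The added set must be one of them. The intersection of the others contains $\hat u$ and no greater point.
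\end{proof}

In the rest of this section, we order $\bbR^{S+k}$ in this way with $h(\mu,z)=\langle\rho,\mu\rangle$.

\begin{defin}\label{def:candidate}
Let $\nu\in\delta\bbZ^S\cap[-3,3]^S$.
\begin{enumerate}
\item For $w\in[W]_0$, $B\subseteq[S]$ and $\tau\in\delta\bbZ\cap[-7S,7S]$, the \emph{test polytope} is
\[
Q_\nu(w,B,\tau):=\{u\mid\exists(x_w,y_w),\ (u,x_w,y_w)\in K_{w,B},\ \tilde\ell_w(y_w;\nu)\geq\tau\}.
\]
\item The pair $(\nu,\hat u)$ is a \emph{candidate} if $\hat u$ is the greatest point of a non-empty intersection of at most $S+k$ test polytopes $Q_\nu(\cdot)$.
\item Given a candidate, consider each $(w,B)$ for which the slice of $K_{w,B}$ at $u=\hat u$ is non-empty. Fix an arbitrary maximizer $(x_w,y_w)$ of $\tilde\ell_w(\cdot\,;\nu)$ on this slice, and call it an \emph{option} of $w$.
\item A configuration is \emph{generated} by the candidate if it consists of $\hat u$ and one option for each $w\in[W]_0$.
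\end{enumerate}
\end{defin}

Each contract has at most $2^S$ options. Any combination of options is a configuration, and so its prices lie exactly in $X$.

\subsection{Decomposition theorem}

\begin{theorem}[Sparse profit decomposition]\label{th:sparse}
There are at most $(2^SW/\varepsilon)^{O(S+k)}$ candidates. This bound does not depend on $H$, on $\beta$, or on the polytopes $X_w$. If $A^*$ is the pattern of an optimal price, some candidate generates a configuration $\hat c\in K(A^*)$ with
\[
F(\hat c)-3\|e(\hat c)\|_1\geq v-\tfrac78\varepsilon .
\]
\end{theorem}
\begin{proof}
There are $(6N+1)^S$ multipliers, and $(W+1)2^S(14SN+1)$ test polytopes for each of them. With \eqref{eq:param}, this gives the count.

\emph{Step 1: a saddle point.} On $K(A^*)\times[-3,3]^S$, consider
\begin{equation}\label{eq:lagr}
\calL(c,\nu):=F(c)-\eta\|y\|^2+\langle\nu,e(c)\rangle=\langle\rho,\mu-\mu^0\rangle-\sum_s\nu_s+\sum_{w\in[W]_0}\ell_w(y_w;\nu),
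\end{equation}
and put $\Phi(c):=\min_\nu\calL(c,\nu)=F(c)-\eta\|y\|^2-3\|e(c)\|_1$. The function $\calL$ is continuous, concave in $c$ and affine in $\nu$, and both domains are compact and convex. By the minimax theorem, there is a pair $(\bar c,\bar\nu)$, with $\bar c=(\bar u,\bar x,\bar y)$, such that
\[
\max_{c\in K(A^*)}\calL(c,\bar\nu)=\calL(\bar c,\bar\nu)=\Phi(\bar c)=\max_{c\in K(A^*)}\Phi(c).
\]
The optimal price extends to a configuration in $K(A^*)$ with $F=v$, $e=0$ and $\|y\|^2\leq S$. Hence $\Phi(\bar c)\geq v-\varepsilon/2$.

\emph{Step 2: choice of the candidate.} Take a grid multiplier $\nu$ with $\|\nu-\bar\nu\|_\infty\leq\delta$. Let $B_w:=\{s\mid A^*_{sw}=1\}$ and $\tau_w:=\delta\lfloor\tilde\ell_w(\bar y_w;\nu)/\delta\rfloor$. By Lemma~\ref{lem:PL}, $\tau_w\in[-7S,7S]$. The $W+1$ test polytopes $Q_\nu(w,B_w,\tau_w)$ all contain $\bar u$. Let $\hat u$ be the greatest point of their intersection. Then $\langle\rho,\hat\mu\rangle\geq\langle\rho,\bar\mu\rangle$, and $(\nu,\hat u)$ is a candidate by Lemma~\ref{lem:helly}.

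Since $\hat u$ lies in all $W+1$ test polytopes, every pair $(w,B_w)$ has an option $(\hat x_w,\hat y_w)$, and $\tilde\ell_w(\hat y_w;\nu)\geq\tau_w$. These options form a configuration $\hat c\in K(A^*)$. Lemma~\ref{lem:PL}, applied to $\hat c$ and to $\bar c$, yields
\[
\ell_w(\hat y_w;\nu)\geq\tau_w-\delta\geq\ell_w(\bar y_w;\nu)-2\delta .
\]
Replacing $\nu$ by $\bar\nu$ costs at most $|\langle\nu-\bar\nu,\hat y_w-\bar y_w\rangle|\leq S\delta$. We sum over $w$ in \eqref{eq:lagr} and use $(W+1)(S+2)\leq3n$ to obtain
\begin{equation}\label{eq:near}
\calL(\hat c,\bar\nu)\geq\calL(\bar c,\bar\nu)-3n\delta .
\end{equation}

\emph{Step 3: control of the excess.} The function $\calL(\cdot,\bar\nu)+\eta\|y\|^2$ is concave, and $\bar c$ maximizes $\calL(\cdot,\bar\nu)$ on the convex set $K(A^*)$. So for $0<t<1$,
\[
\calL(\bar c,\bar\nu)\geq\calL\big((1-t)\bar c+t\hat c,\bar\nu\big)\geq(1-t)\calL(\bar c,\bar\nu)+t\calL(\hat c,\bar\nu)+\eta t(1-t)\|\hat y-\bar y\|^2 .
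\]
Rearrange, divide by $t$ and let $t\to0$. With \eqref{eq:near}, this gives $\eta\|\hat y-\bar y\|^2\leq3n\delta$. Hence
\[
\|e(\hat c)-e(\bar c)\|_1\leq\sqrt n\,\|\hat y-\bar y\|\leq n\sqrt{3\delta/\eta}.
\]
The difference $\calL(c,\bar\nu)-\Phi(c)=\langle\bar\nu,e(c)\rangle+3\|e(c)\|_1$ vanishes at $\bar c$. As a function of $e(c)$, it is $6$-Lipschitz for the $\ell_1$ norm. Therefore
\[
F(\hat c)-3\|e(\hat c)\|_1\geq\Phi(\hat c)\geq\Phi(\bar c)-3n\delta-6n\sqrt{3\delta/\eta}\geq v-\frac\varepsilon2-\frac\varepsilon8-\frac\varepsilon4 .\qedhere
\]
\end{proof}

\section{Global Search on the Price Complex}\label{sec:search}

\subsection{Approximation scheme}
For a given candidate, it remains to select one option per contract. This is a multiple-choice knapsack problem in dimension $S$. Give the option $(x_w,y_w)$ the \emph{label} $(\lfloor y_{sw}/\delta\rfloor)_{s}\in\{0,\dots,N\}^S$ and the \emph{value} $f_w(y_w)$. The label and the value of a sequence of options are the corresponding sums.

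\begin{algorithm}[!ht]
\caption{\texttt{globalSearch}}\label{algo}\small
\begin{algorithmic}[1]
\Require an instance rescaled to $M=1$, an accuracy $\varepsilon$
\State $x^*\leftarrow x^0$
\For{each candidate $(\nu,\hat u)$}
\State compute the options of every $w\in[W]_0$
\State $\mathcal T\leftarrow\{\text{empty sequence}\}$
\For{$w=0,\dots,W$}
\State replace $\mathcal T$ by all extensions of its sequences by an option of $w$
\State for each label, keep in $\mathcal T$ one sequence of largest value
\EndFor
\State $x^*\leftarrow$ the best price for $\pi$ among $x^*$ and the prices of the sequences in $\mathcal T$
\EndFor
\State $A\leftarrow$ pattern of $x^*$
\State\Return $A$ and a maximizer of $\pi$ on $\overline X(A;\beta)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Near-optimal cell]\label{th:main}
For every instance and every $\varepsilon\in(0,1]$, Algorithm~\ref{algo} returns a pattern $A$ and a price $x\in\overline X(A;\beta)$ such that
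\[
\pi(x)=\varphi(A;\beta)\geq v-\varepsilon M .
\]
It runs in time $(2^SW/\varepsilon)^{O(S+k)}L^{O(1)}$, where the implied constants are absolute.
\end{theorem}
\begin{proof}
Suppose that $M=1$, and consider the candidate and the configuration $\hat c$ of Theorem~\ref{th:sparse}. By induction on $w$, the table $\mathcal T$ holds a sequence of largest value for every attainable label. At the end, it thus holds a configuration $c'$ with the same $\hat u$ and the same label as $\hat c$, and with $F(c')\geq F(\hat c)$. Equal labels give $\|e(c')-e(\hat c)\|_1\leq n\delta$. By \eqref{eq:penalty}, the price $x'$ of $c'$ satisfies
\[
\pi(x')\geq F(c')-3\|e(c')\|_1\geq v-\tfrac78\varepsilon-3n\delta\geq v-\varepsilon .
\]
The last line of the algorithm can only increase the profit.

With $S$ auxiliary variables, the constraint $\tilde\ell_w\geq\tau$ becomes a system of $S(N+1)+1$ linear inequalities. So each candidate is found by one lexicographic linear program of size polynomial in $L$ and $N$. It is the projection of a vertex, and has polynomial encoding length. Each candidate then requires at most $(W+1)2^S$ linear programs for its options. After each pruning, the table has at most $((W+1)N+1)^S$ entries. The profit is evaluated from \eqref{eq:response} by sorting. The last line is one concave quadratic program, by Theorem~\ref{th:old}. Multiplying by the number of candidates gives the bound.
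\end{proof}

\begin{corol}[Relative error]\label{cor:relative}
Suppose that $k=0$ and that the margins are nonnegative on $X$. Suppose that each $X_w$ contains a point with $V_{sw}\geq\gamma$ for all $s$, and, for each $s$, a point with $V_{sw}\leq0$. Then a price with $\pi(x)\geq(1-\varepsilon)v$ can be computed in time $(2^SW/\varepsilon)^{O(S)}L^{O(1)}$.
\end{corol}
\begin{proof}
On $X_w$, the function $V_{sw}$ takes every value in $[0,\gamma]$. Hence $a_{sw}\geq0$ and $M_s=\max_{w\in[W]}(a_{sw}+\gamma)$. Fix $s$ and a maximizing $w$. Price $w$ so that $V_{sw}=\gamma/2$, and give all other contracts a disutility of at least $\gamma$. Then $y_{sw}=1/4$, so $v\geq\rho_s(a_{sw}+\gamma/2)/4\geq\rho_sM_s/8$. Thus $M\leq8Sv$. We apply Theorem~\ref{th:main} with accuracy $\varepsilon/(8S)$.
\end{proof}

\begin{remark}
The corollary covers the regularized classical problem, where $H=1$, $E_{sw}=1$, $C_{sw}=0$, $R_{sw}\geq0$ and $x\geq0$. Indeed, capping the prices at $\max_{s,w}R_{sw}+\gamma$ does not change the profit.
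\end{remark}

\subsection{Exact resolution and lower bounds}
With one segment and uncoupled contracts, no approximation is needed.

\begin{prop}\label{prop:one}
If $S=1$ and $k=0$, an optimal price is obtained from $W+1$ concave quadratic programs.
\end{prop}
\begin{proof}
Drop the index $s$. The disutilities range independently over intervals $[V_w^-,V_w^+]$, with $V_0^\pm=0$. Sort $[W]_0$ by increasing $V_w^-$. For each non-empty initial part $\mathcal W$ of this order, maximize $\mu+\sum_w(a_wy_w-\gamma y_w^2)$ over the numbers $\mu$ and probability vectors $y$ such that
\[
V_w^-\leq\mu-\gamma y_w\leq V_w^+\ \text{ or }\ \big(y_w=0,\ V_w^-\leq\mu\leq V_w^+\big)\quad(w\in\mathcal W),\qquad y_w=0,\ \mu\leq V_w^-\quad(w\notin\mathcal W).
\]
The second alternative is a special case of the first, so these constraints are linear. A feasible point is the response to $V_w=\mu-\gamma y_w$ for $w\in\mathcal W$ and $V_w=V_w^-$ otherwise. Its objective value is $\sum_w(V_w+a_w)y_w$, which is $\pi/\rho$. Conversely, $(\mu(x),y(x))$ is feasible for $\mathcal W=\{w\mid V_w^-\leq\mu(x)\}$.
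\end{proof}

We call \emph{scheme} any algorithm that, given an instance and $\varepsilon$, returns $x\in X$ with $\pi(x)\geq v-\varepsilon M$. We use ETH in the following form \citep{IPZ}: there is $c_0>0$ such that 3-SAT with $m$ clauses cannot be solved in time $O(2^{c_0m})$.

\begin{theorem}[Lower bounds]\label{th:lower}
The following statements hold already for $\beta=2$.
\begin{enumerate}[label=(\roman*)]
\item Computing $v$ is NP-hard for $S=2$, $H=1$, $E_{sw}=1$ and $X$ a box.
\item Under ETH, there is $c>0$ with the following property. For each fixed $S\geq2$, no scheme for $H=1$ and boxes runs in time $\varepsilon^{-cS}L^{O(1)}$, even if the exponent of $L$ depends on $S$.
\item Under ETH, for any computable function $f$, no scheme runs in time $f(S,\varepsilon)L^{o(S)}$ on the instances with $k=0$ and $H=2$. Likewise, no scheme runs in time $f(k,\varepsilon)L^{o(k)}$ on the instances with $S=H=1$.
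\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:complexity}.
\end{proof}

\section{Application to the Logit Model}\label{sec:logit}
In this section, $V_{sw}$ and $m_{sw}$ are arbitrary rational affine functions of $x_w$, with $V_{s0}=m_{s0}=0$. In particular, price sensitivities may depend on both the product and the segment. The set $X$ is as in Assumption~\ref{hyp:X}, and
\[
\pi^{log}(x):=\sum_s\rho_s\,\frac{\sum_{w\in[W]}m_{sw}(x)e^{-\beta V_{sw}(x)}}{\sum_{w\in[W]_0}e^{-\beta V_{sw}(x)}}\,,\qquad v^{log}:=\max_{x\in X}\pi^{log}(x).
\]
The shares are no longer piecewise linear, so the convexity used in Theorem~\ref{th:sparse} is lost. Lemma~\ref{lem:helly} still applies if we describe each contract by $O(S)$ rounded numbers instead of one. This multiplies the exponent by $S$.

\begin{theorem}\label{th:logit}
If the margins are nonnegative on $X$, a price $x\in X$ with $\pi^{log}(x)\geq(1-\varepsilon)v^{log}$ can be computed in time $(L/\varepsilon)^{O(S(S+k))}$.
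\end{theorem}
\begin{proof}
In this proof, $\delta:=\varepsilon/11$. Let $\mathcal P$ be the set of pairs $(s,w)$ whose margin is not identically zero on $X$. We may suppose that $\mathcal P\neq\varnothing$.

\emph{Step 1: bounding the margins from below.} For each pair in $\mathcal P$, compute a maximizer of its margin on $X$. Let $x^1$ be the average of these points. Let $D:=\max(1,\max_{s,w,x\in X}|\beta V_{sw}(x)|)$ and $t:=\delta/(4D)$. For an optimal $x^*$, put $\bar x:=(1-t)x^*+tx^1$. From $x^*$ to $\bar x$, each $\beta V_{sw}$ changes by at most $\delta/2$. So each share keeps a fraction at least $e^{-\delta}$ of its value, and each margin a fraction at least $1-t$. Thus
\[
\pi^{log}(\bar x)\geq(1-\delta)^2v^{log}.
\]
For $(s,w)\in\mathcal P$, the number $\rho_sm_{sw}(\bar x)$ lies between $m^-:=t\min_{\mathcal P}\rho_sm_{sw}(x^1)>0$ and $m^+:=\max_{\mathcal P}\max_X\rho_sm_{sw}$. Both bounds are computable in polynomial time. Choose an integer $T=(L/\varepsilon)^{O(1)}$ such that $S(W+1)(m^+/m^-)e^{-T}\leq\delta$.

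\emph{Step 2: types and candidates.} We use the variables $u=(\zeta,\mu,z)\in\bbR^{1+S+k}$, restricted to the box $|\zeta|\leq2D+W$, $|\beta\mu_s|\leq D+W$, $z\in Z$. Put $\lambda_{sw}:=\beta(\mu_s-V_{sw}(x_w))$. At $\bar x$, choose $\bar\mu$ so that the $e^{\bar\lambda_{sw}}$ are the logit shares. Let $\bar\zeta:=\max_{\mathcal P}\bar\lambda_{sw}$, and let $\bar z$ be given by Assumption~\ref{hyp:X}. Then $\bar u$ lies in the box, and $\pi^{log}(\bar x)\geq m^-e^{\bar\zeta}$.

Cover $(-\infty,0]$ by $(-\infty,-T]$ and $T/\delta$ closed intervals of length $\delta$. Cover $[m^-,m^+]$ by the intervals $[m^-(1+\delta)^j,m^-(1+\delta)^{j+1}]$. A \emph{type} of $w\in[W]_0$ prescribes, for each $s$, an interval of the first family for $\lambda_{sw}$. If $(s,w)\in\mathcal P$, it also prescribes an interval of the first family for $\lambda_{sw}-\zeta$, and one of the second family for $\rho_sm_{sw}$. There are $(L/\varepsilon)^{O(S)}$ types.

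A type is \emph{available} at $u$ if some $x_w$ with $(x_w,z)\in X_w$ meets these linear conditions. The set of such $u$ is a polytope. We enumerate the greatest points, with $h(u)=\zeta$, of all non-empty intersections of at most $S+k+1$ of these polytopes. Fix for each $w$ a type realized by $(\bar u,\bar x_w)$, and call it the \emph{true} type. By Lemma~\ref{lem:helly}, all true types are available at some enumerated point $\hat u$ with $\hat\zeta\geq\bar\zeta$.

\emph{Step 3: a knapsack problem.} Given a type of $w$, let $p_{sw}$ and $g_w$ be the lower bounds on
\[
e^{\lambda_{sw}}\qquad\text{and}\qquad\sum_{s:\,(s,w)\in\mathcal P}\rho_sm_{sw}\,e^{\lambda_{sw}-\zeta}
\]
obtained from the left endpoints of its intervals, with $e^{-\infty}=0$. The true types satisfy $\sum_wp_{sw}\leq1$. The pairs with $\bar\lambda_{sw}-\bar\zeta\leq-T$ contribute at most $SWm^+e^{\bar\zeta-T}\leq\delta\pi^{log}(\bar x)$ to the profit. Hence the true types also satisfy
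\[
e^{\hat\zeta}\sum_wg_w\geq e^{-\delta}(1+\delta)^{-1}(1-\delta)\,\pi^{log}(\bar x)\geq(1-\delta)^5v^{log}.
\]
Conversely, choose one type per contract, all available at a point $u$, with $\sum_wp_{sw}\leq1+2\delta$ for every $s$. Their witnesses form a price $x\in X$. Since $e^{\lambda_{sw}}\leq e^\delta p_{sw}+e^{-T}$, we have $\sum_we^{\lambda_{sw}}\leq e^\delta(1+2\delta)+\delta\leq e^{4\delta}$. The logit shares at $x$ are $e^{\lambda_{sw}}/\sum_{w'}e^{\lambda_{sw'}}$, so
\[
\pi^{log}(x)\geq(1-\delta)^4e^{\zeta}\sum_wg_w .
\]

Now replace each $p_{sw}$ by a nonnegative multiple $p'_{sw}$ of $\delta/(W+1)$ in $[p_{sw}-2\delta/(W+1),\,p_{sw}]$. Replace each $g_w$ by a rational $g'_w\in[(1-\delta)g_w,g_w]$. This takes polynomial time, as all finite exponents lie in $[-T,0]$. At each enumerated point, the table of Algorithm~\ref{algo} maximizes $\sum_wg'_w$ over the available types, subject to $\sum_wp'_{sw}\leq1$ for all $s$. The true types are feasible at $\hat u$, and every feasible choice has $\sum_wp_{sw}\leq1+2\delta$.

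Among the points with a positive optimum, keep one that maximizes $\zeta+\log\sum_wg'_w$, evaluated to within $\delta/2$. The rounding of $g_w$ and this evaluation each lose a factor of at most $1-\delta$. The witnesses therefore have profit at least $(1-\delta)^{11}v^{log}\geq(1-\varepsilon)v^{log}$. There are $(L/\varepsilon)^{O(S(S+k))}$ enumerated points, and each is processed in time $(L/\varepsilon)^{O(S)}$.
\end{proof}

\begin{remark}
For bounded prices ($k=0$), this removes the common-sensitivity assumption of \citet{vdGdB} and \citet{PhamMai}. A constraint of Pham and Mai that involves all the prices may require a large $k$, so their result is not a special case of ours.
\end{remark}

\section{Conclusion}
The price complex has exponentially many cells. We showed that a near-optimal one can nevertheless be found in polynomial time when the numbers of segments and of coupling variables are fixed, at any level of rationality. Exact optimization is NP-hard from two segments on, and under ETH the exponent $O(S+k)$ has the right order. The same use of Helly's theorem handles logit pricing with heterogeneous price sensitivities.

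The constants are large, and we make no claim about practical running times. Our lower bounds do not show that the factor $2^{O(S(S+k))}$ is needed, nor that the exponent of $1/\varepsilon$ must grow with $k$. We also do not know whether the logit model admits an exponent linear in $S$.

\appendix
\section{Complexity}\label{app:complexity}
We prove Theorem~\ref{th:lower}. Here $\gamma=1$, all weights equal $1$, and auxiliary symbols are local to this appendix. We first reduce to objectives that are linear in the shares.

\begin{lemma}\label{lem:embed}
Let $t$ range over a polytope as in Assumption~\ref{hyp:X}, and let $V_{sw}(t)=\langle E_{sw},t_w\rangle-r_{sw}$ with $E_{sw}\geq0$ nonzero. Let
\[
\Gamma(t)=\Gamma_0+\sum_s\sum_{w\in[W]}c_{sw}y_{sw}(t),\qquad|c_{sw}|\leq4,
\]
and let $g\in(0,1]$. One can build in polynomial time a pricing instance with the same $S,H,k,E$, and with nonnegative prices, costs and reservation bills, that has the following property. For any given $\Gamma^*$, the output of a scheme with $\varepsilon=g/(20S)$ distinguishes $\max\Gamma\geq\Gamma^*$ from $\max\Gamma\leq\Gamma^*-g$. So does the value $v$.
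\end{lemma}
\begin{proof}
Let $D\geq1$ bound all $|\langle E_{sw},t_w\rangle|$, and let $K:=8SD/g$. Set
\[
x_w:=t_w+p\mathbf 1,\qquad R_{sw}:=r_{sw}+p\langle E_{sw},\mathbf 1\rangle,\qquad C_{sw}:=p\langle E_{sw},\mathbf 1\rangle-Kc_{sw},
\]
with $p$ large enough to make these quantities nonnegative. The disutilities are unchanged, and $m_{sw}=Kc_{sw}+\langle E_{sw},t_w\rangle$. Hence $|\Gamma-\Gamma_0-\pi/K|\leq g/8$ and $M\leq5SK$. So $v$ determines $\max\Gamma$ to within $g/8$. Since $\varepsilon M/K\leq g/4$, the output of a scheme satisfies $\Gamma(t)\geq\max\Gamma-g/2$.
\end{proof}

\subsection{Proof of (i) and (ii)}
We start from the following \emph{balanced subset-sum} problem. Let $n=2h\geq2$, and let integers $1\leq b_{iw}\leq U$ and $0\leq T_i\leq nU$ be given for $i\in[d]$ and $w\in[n]$. Put $D_i(t):=\sum_wb_{iw}t_w-T_i$. Is there $t\in\{0,1\}^n$ with exactly $h$ zeros such that all $D_i(t)$ vanish?

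Any system of $d$ equations with nonnegative integer data in $h$ binary unknowns reduces to this problem. Add $h$ unknowns with zero coefficients, then add $1$ to every coefficient and $h$ to every right-hand side. A right-hand side above $nU$ makes the instance trivially negative.

\paragraph{Construction.}
There are $n+1$ contracts, with $t_w\in[0,1]$ for $w\in[n]$ and $t_{n+1}=0$. There are $S=d+1$ segments, indexed by $i\in[d]$ and $\star$. With $\alpha:=1/(2(n+1)U)$, set, for $w\in[n]$,
\begin{align*}
V_{iw}&:=\alpha b_{iw}t_w-\tfrac1{n+1},& V_{i,n+1}&:=t_{n+1}-\alpha T_i-\tfrac1{n+1},\\
V_{\star w}&:=\alpha b_{1w}t_w+1-\alpha,& V_{\star,n+1}&:=t_{n+1}+1 .
\end{align*}
Let $\mu_i$ solve $(n+1)\mu_i+(\mu_i)_+=\alpha D_i(t)$. As $|D_i|\leq nU$, we have $|\mu_i|<\alpha U$, and so $\mu_i>V_{iw}$ for all $w\in[n+1]$. The shares \eqref{eq:response} computed with $\mu_i$ then sum to one. Thus $\mu_i$ is the threshold of segment $i$, and
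\begin{equation}\label{eq:check}
|\mu_i|\geq\alpha|D_i(t)|/(n+2),\qquad\mu_i=0\ \text{ if }D_i(t)=0 .
\end{equation}
With $\lambda:=(h+1)^{-2}$, define
\[
G(t):=1-\mu_\star(t)+\alpha\lambda\sum_{w\in[n]}t_w,\qquad\Gamma(t):=G(t)-\sum_{i\in[d]}|\mu_i(t)| .
\]
All $V_{\star w}$ are nonnegative, so $\mu_\star=y_{\star0}$. Up to known additive constants, we have
\[
1-\mu_\star=\sum_{w\geq1}y_{\star w},\qquad\alpha t_w=\frac{y_{1,n+1}-y_{1w}}{b_{1w}},\qquad-|\mu_i|=y_{i,n+1}+2\sum_{w\geq1}y_{iw}.
\]
The last identity uses $-|\mu_i|=\mu_i-2y_{i0}$. As $n\lambda\leq1$, the function $\Gamma$ has the form required by Lemma~\ref{lem:embed}.

\paragraph{Analysis.}
By \eqref{eq:response}, $\mu_\star$ is the minimum of $(1+\sum_{w\in\mathcal W}V_{\star w})/|\mathcal W|$ over the non-empty sets $\mathcal W\subseteq[n+1]_0$. Hence $G$ is convex. At a vertex of $[0,1]^n$ with $j$ zeros, $\mu_\star=1-\alpha j/(j+1)$. There $G=\alpha\psi(j)$, where
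\[
\psi(j):=\frac j{j+1}+\lambda(n-j).
\]
The function $\psi$ is concave, and
\[
\psi(h)-\psi(h-1)=\frac1{h(h+1)^2},\qquad\psi(h)-\psi(h+1)=\frac1{(h+1)^2(h+2)} .
\]
Round the $t_w$ independently to Bernoulli variables of mean $t_w$, and let $J$ be the number of zeros. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
G(t)\leq\alpha\psi(h)-\alpha(h+2)^{-3}\,\mathbb P(J\neq h).
\end{equation}
A solution of the balanced problem has $\Gamma=\alpha\psi(h)$. Suppose that there is none. We claim that, for every $t$,
\[
\Gamma(t)\leq\alpha\psi(h)-g,\qquad g:=\frac{\alpha}{2nU(h+2)^3}.
\]
Let $t^\circ$ be a vertex obtained by rounding each $t_w$ to a nearest integer, and let $\xi:=\|t-t^\circ\|_\infty$.
\begin{itemize}
\item Suppose that $\xi\geq1/(2nU)$. Condition on all coordinates except one that attains $\xi$. This shows $\mathbb P(J\neq h)\geq\xi$, and \eqref{eq:jensen} gives the claim.
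\item Suppose that $\xi<1/(2nU)$ and that $t^\circ$ does not have $h$ zeros. Then $\mathbb P(J\neq h)\geq1-n\xi\geq1/2$, and \eqref{eq:jensen} applies again.
\item Otherwise, $|D_i(t^\circ)|\geq1$ for some $i$, so $|D_i(t)|\geq1/2$. Then $|\mu_i|\geq g$ by \eqref{eq:check}.
\end{itemize}
By Lemma~\ref{lem:embed}, the balanced problem is decided by the value $v$, and also by a scheme with $1/\varepsilon=O(Sn^5U^2)$.

For $d=1$, the balanced problem is NP-hard, by reduction from Subset Sum. The two segments then have the same consumptions, so rescaling each price gives $E_{sw}=1$. This proves~(i).

For (ii), take a 3-SAT formula with $m$ clauses. Introduce a binary unknown for each literal, and two binary slacks for each clause. Require opposite literals to sum to $1$. Require the literals and slacks of each clause to sum to $3$. This gives at most $4m$ equations in $O(m)$ unknowns, whose left-hand sides never exceed $5$. Split them evenly into $d=S-1$ groups, and merge each group into one equation in base $6$. We obtain a balanced instance with $n=O(m)$ and $U\leq6^{\lceil4m/d\rceil}$. Since $S\leq2d$, a scheme as in (ii) decides the formula in time $6^{16cm}m^{O(1)}$ for fixed $S$. This contradicts ETH as soon as $16c\log_26<c_0$.\qed

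\subsection{Proof of (iii)}
Under ETH, no algorithm decides in time $f(\kappa)n^{o(\kappa)}$ whether a graph on $[n]$ has a clique of size $\kappa$, for any computable $f$ \citep{Chen}. Let $3\leq\kappa\leq n$, $r:=\binom\kappa2$ and $g:=1/(r(r+1))$.

For all $1\leq i<j\leq\kappa$ and all ordered pairs $(p,q)$ of adjacent vertices, create an \emph{edge contract} $w$ with $t_w\in[0,4n]$. We say that it \emph{assigns} $p$ to $i$ and $q$ to $j$, and that it is \emph{open} if $t_w<1$. A segment $\star$ has disutilities $V_{\star w}=t_w$. Let $G:=\sum_{w\geq1}y_{\star w}$. Only open contracts have a positive share in this segment, and no share exceeds $y_{\star0}$. So with $\omega$ open contracts, $G\leq\omega/(\omega+1)$, with equality if they all have $t_w=0$.

Call $z\in[1,n]^\kappa$ \emph{consistent} if $|z_i-p|<1/2$ whenever an open contract assigns $p$ to $i$. In that case, each pair $(i,j)$ has at most one open contract, and $r$ open contracts describe a clique. If there is no clique, a consistent $z$ therefore forces
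\[
G\leq\frac{r-1}r=\frac r{r+1}-g .
\]
If there is a clique, let $z$ list its vertices. Put $t_w=0$ on the $r$ matching contracts and $t_w=4n$ elsewhere. This \emph{clique solution} has $G=r/(r+1)$. It remains to enforce consistency.

\paragraph{One segment and $k=\kappa$.}
Use $z\in[1,n]^\kappa$ as coupling variables. Impose $t_w\geq2|z_i-p|$ whenever $w$ assigns $p$ to $i$. Every feasible point is consistent, and the clique solution is feasible. We take $\Gamma=G$.

\paragraph{No coupling and $S=2\kappa+1$.}
For each $i\in[\kappa]$, add a \emph{control contract} with two attributes $(z_i,-z_i)$, where $z_i\in[1,n]$. Edge contracts get a second attribute fixed at $0$. Add a segment $(i,\sigma)$ for each $\sigma=\pm1$, with disutilities
\[
4\sigma z_i-4n-1\ \text{ for control contract }i,\qquad t_w+4\sigma p-4n\ \text{ if $w$ assigns $p$ to $i$}.
\]
The first of these uses the consumption $(4,0)$ or $(0,4)$. All remaining disutilities are $t_w+1$ for edge contracts, and $1$ for control contracts, with consumption $(1,1)$. Let $\Gamma$ be $G$ plus the sum, over all $(i,\sigma)$, of the share of control contract $i$ in segment $(i,\sigma)$.

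In the clique solution, control contract $i$ is better by at least $1$ than every alternative of segment $(i,\sigma)$. Its share is then $1$, and $\Gamma=2\kappa+r/(r+1)$. If $z$ is not consistent, some open contract $w$ assigns $p$ to $i$ with $\sigma(z_i-p)\geq1/2$ for one sign $\sigma$. Then $t_w+1-4\sigma(z_i-p)<0$, so segment $(i,\sigma)$ prefers $w$ to control contract $i$. The share of the latter is at most $1/2$, and $\Gamma\leq2\kappa+1/2\leq2\kappa+(r-1)/r$. Without a clique, we thus have $\Gamma\leq2\kappa+r/(r+1)-g$ everywhere.

\medskip
In both constructions, Lemma~\ref{lem:embed} gives an instance with $L=n^{O(1)}$ and an accuracy that depends only on $\kappa$. Either scheme in (iii) would decide the clique problem in time $f'(\kappa)n^{o(\kappa)}$ with $f'$ computable, which contradicts ETH.\qed

\end{document}
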